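\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Ru}{\mathscr{L}}
\newcommand{\Hol}{\operatorname{Hol}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\len}{\operatorname{len}}

\begin{document}

\title[Isometries of the manifold of equilibrium probabilities]{Isometries and conformal maps of the manifold of H\"older equilibrium probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Let $T:M\to M$ be either a mixing one-sided subshift of finite type or an orientation preserving expanding circle map of class $C^{1+\alpha}$. For a fixed H\"older exponent (equal to $\alpha$ for the circle), the equilibrium probabilities of $T$ form an analytic Banach manifold $\N$, on which the asymptotic variance is a weak Riemannian metric. We prove an analogue of Royden's theorem for this metric. Every $C^2$ conformal diffeomorphism between connected open subsets of two such manifolds extends to a global isometry. It is induced by a topological conjugacy of the natural extensions, which may reverse time.

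Thus the metric near one point determines the Kullback-Leibler divergence on all of $\N$, and it determines the natural extension up to flip conjugacy. For a shift, the group of $C^2$ isometries of $\N$ is the group of automorphisms and reversors of the two-sided shift, modulo the shift. For a circle map of prime degree, the metric determines the smooth conjugacy class. The same results hold for the pressure metric. The description of the isometries fails if all H\"older exponents are allowed at once.
\end{abstract}

\maketitle

\section{Introduction}

The H\"older equilibrium probabilities of an expanding map form an infinite dimensional manifold $\N$. Giulietti, Kloeckner, Lopes and Marcon \cite{GKLM} endowed it with the Riemannian metric given by the asymptotic variance. After division by the entropy this is the pressure metric of McMullen \cite{McM}, which restricts to a multiple of the Weil-Petersson metric on Teichm\"uller space (see the surveys \cite{BCS,HLP}).

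Lopes and Ruggiero \cite{LR} study two structures on $\N$ side by side: this metric and the Kullback-Leibler divergence $D_{KL}$. They stress the dynamical nature of the metric, and they suggest that the two structures are linked. In one direction the link is classical, since the metric is the second order term of $D_{KL}$ along the diagonal. Here we go in the other direction and ask how much of the divergence, and of the dynamics, can be recovered from the metric.

The model for an answer is Royden's theorem \cite{Ro}, that the isometries of the Teichm\"uller metric come from mapping classes. Masur and Wolf \cite{MW} proved the same for the Weil-Petersson metric. For variance and pressure metrics, earlier work concerns mainly non-degeneracy, curvature and completion; see \cite{BCS,PS,ACR} in finite dimensions and \cite{LR1} for $\N$. We know of no earlier description of the isometries of $\N$.

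We now fix the setting. A \emph{system} is one of the following.
\begin{enumerate}
\item[(S)] $T$ is the shift on a mixing one-sided subshift of finite type $M$, given by a $0$-$1$ matrix and not reduced to a point. We fix $\theta\in(0,1)$ and put $\dist(x,y)=\theta^n$, where $n$ is the length of the longest common prefix of $x$ and $y$. We set $\chi=-\log\theta$.
\item[(C)] $T$ is a $C^{1+\alpha}$ map of $M=\R/\ZZ$ with derivative $DT>1$, where $0<\alpha\le1$. We put $\dist(x,y)=|x-y|^\alpha$ and $\chi=\alpha\log DT$.
\end{enumerate}
The H\"older exponent is built into the distance. So $\Hol$ denotes the Banach space of Lipschitz functions for $\dist$, with norm $\|\cdot\|$. Let $V$ be its quotient by the coboundaries $u-u\circ T$, let $P:V\to\R$ be the pressure, and let
$$\N=\{A\in V: P(A)=0\}.$$
We identify $A\in\N$ with its equilibrium probability $\mu_A$. The metric and the divergence are
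$$g_A(X,X)=\lim_{n\to\infty}\frac1n\int (S_nX)^2\,d\mu_A,\qquad D_{KL}(\mu_A,\mu_B)=\int(A-B)\,d\mu_A,$$
where $\int X\,d\mu_A=0$ and $S_n$ is the Birkhoff sum. Open sets and differentiability always refer to the H\"older norm. Primes denote the objects of a second system.

Let $\hat M=\{(x_n)_{n\in\ZZ}:Tx_n=x_{n+1}\}$ be the natural extension, with its shift $\sigma$. It is a two-sided subshift or a solenoid. We identify the invariant probabilities, and the periodic orbits, of $T$ and $\sigma$. A periodic orbit $Z$ has $|Z|$ points, and we write $[Z]f=\sum_{x\in Z}f(x)$.

\begin{definition}
A \emph{symmetry} between two systems is a homeomorphism $\phi:\hat M\to\hat M'$ such that $\phi\sigma=\sigma\phi$ or $\phi\sigma=\sigma^{-1}\phi$, and $[\phi Z]\chi'=[Z]\chi$ for every periodic orbit $Z$.
\end{definition}

For two shifts the last condition just says that $\theta=\theta'$. Our main result is:

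\begin{theorem}\label{main}
Consider two systems, each of type (S) or (C).
\begin{enumerate}
\item For every symmetry $\phi$, the push-forward of probabilities is an analytic isometry $\phi_*:\N\to\N'$, which preserves entropy and $D_{KL}$.
\item Let $\mathcal U\subset\N$ be nonempty, open and connected. Let $F:\mathcal U\to\N'$ be a $C^2$ local diffeomorphism with $F^*g'=e^\omega g$ for some function $\omega$. Then $F=\phi_*|_{\mathcal U}$ for a symmetry $\phi$, unique up to a power of $\sigma$. In particular $\omega=0$.
\end{enumerate}
\end{theorem}

Since conformal maps are allowed, the theorem also describes the isometries of the pressure metric. It shows that a local $C^2$ isometry preserves $D_{KL}$, and hence information projections and the Pythagorean inequalities of \cite{LR}. It also shows that two equilibrium probabilities have $C^2$ isometric pointed neighborhoods exactly when a symmetry carries one to the other. In the two corollaries, isometries are $C^2$ diffeomorphisms.

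\begin{corollary}\label{corS}
For two systems of type (S), $\N$ and $\N'$ have isometric nonempty open subsets if and only if $\theta=\theta'$ and the two-sided shifts are flip conjugate. The isometry group of $\N$ is
$$\{\phi\in\operatorname{Homeo}(\hat M):\phi\sigma\phi^{-1}=\sigma^{\pm1}\}/\langle\sigma\rangle .$$
It is countable, and contains every finite group and a free group of rank two.
\end{corollary}

\begin{corollary}\label{corC}
For $T(x)=dx \pmod 1$, the isometry group of $\N$ is
$$\ZZ/(d-1)\ZZ\rtimes\big(\ZZ[1/d]^\times/d^{\ZZ}\big).$$
If $T$ is of type (C) and has prime degree, then $\N$ and $\N'$ have isometric nonempty open subsets if and only if $T'$ is of type (C), $\alpha=\alpha'$, and $T$ and $T'$ are $C^{1+\alpha}$ conjugate.
\end{corollary}

The proof has two parts, and uses neither geodesics nor curvature. The first part (Section \ref{secmetric}) recovers the pressure from the metric. In the chart $Q=V/\R1$ the metric is $D^2P$, and its derivative is the cubic form $\Gamma=D^3P$. The derivative of a metric is not a tensor, and in finite dimensions a change of coordinates makes it vanish at a given point. On $\N$, however, the quadratic form $\Gamma_A(Y,\cdot,\cdot)$ is unbounded with respect to $g_A$ when $Y\neq0$, while an isometry alters it only by a bounded form. Its growth is therefore an invariant.

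For a nonzero finite dimensional subspace $E\subset T_A\N$ with $g_A$-orthonormal basis $(X^i)$, put
$$R(E)=\max_{X\in E,\ g_A(X,X)=1}\|X\|,\qquad \Gamma_A(Y;E)=\frac1{\dim E}\sum_i\Gamma_A(Y,X^i,X^i).$$
With $E$ ranging over such subspaces orthogonal to $Y$, define
$$\delta_A(Y)=\limsup_{R(E)\to\infty}\frac{\log\dim E+\Gamma_A(Y;E)}{2\log R(E)} .$$

\begin{theorem}\label{delta}
For any system, any $A\in\N$ and any $Y\in T_A\N$ of sufficiently small H\"older norm, $\delta_A(Y)$ is the unique root $\lambda$ of $P\big(Y+\lambda(A-2\chi)\big)=0$.
\end{theorem}

It follows that the derivative of a conformal map at one point extends to a linear map carrying $\N$ onto $\N'$. The second part (Sections \ref{secper} and \ref{secsym}) identifies these linear maps.

\begin{theorem}\label{linear}
For any two systems, every bounded linear isomorphism $\Phi:V\to V'$ with $\Phi(\N)=\N'$ is induced by a symmetry.
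\end{theorem}

The closest precedent we know for this part is due to Boyle and Handelman \cite{BH}, who showed that the ordered integer cohomology of an irreducible shift of finite type determines its flow equivalence class. Like them, we use a positive cone in cohomology. Matsumoto \cite{Ma} obtains flip conjugacy of Smale spaces from asymptotic continuous orbit equivalence. There a homeomorphism is given, while here it has to be constructed.

The Appendix shows that the H\"older exponent must be fixed. We do not know whether $C^2$ can be replaced by $C^1$.

\section{Preliminaries for the study of isometries of $\N$}

Throughout, $\tau\in(0,1)$ is a constant which may increase from line to line, and $\asymp$ means equality up to bounded factors.

\subsection{Facts from Thermodynamic Formalism}

See \cite{PP,Ru,GKLM} for the following. By Liv\v sic's theorem, $f\in V$ is determined by the numbers $[Z]f$, and $V$ is a Banach space. The pressure is analytic, $DP_A=\mu_A$, $D^2P_A=g_A$, and $A\mapsto\mu_A$ is injective on $\N$. The projection $\N\to Q$ is a global analytic chart.

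We represent $A\in\N$ by its normalized potential. Then $A\le0$, and the Ruelle operator $\Ru f(x)=\sum_{Ty=x}e^{A(y)}f(y)$ fixes $1$. Write $\mu=\mu_A$. The natural projections identify the Banach spaces $\ker\Ru\subset\Hol$, $T_A\N=\ker\mu\subset V$ and $Q$. On $\ker\Ru$ we have $g_A(X,Y)=\int XY\,d\mu$. We denote the $L^2(\mu)$ norm by $|\cdot|$.

Let $[w]$ be the cylinder of an admissible word $w$. In case (C) we code $T$ by cutting the circle at the preimages of a fixed point. Let $S_wf$ be the value of $S_{|w|}f$ at a chosen point of $[w]$. Then
\begin{equation}\label{gibbs}
\mu[w]\asymp e^{S_wA},\qquad \operatorname{diam}[w]=O(e^{-S_w\chi}).
\end{equation}
Let $\mathcal F$ be the algebra of H\"older functions on the coding space, for a small enough exponent. It contains $\Hol$ continuously, and the conditional expectations of any $f\in\Hol$ on the cylinders of length $k$ converge to $f$ in $\mathcal F$. Moreover
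\begin{equation}\label{gap}
\Big\|\Ru^nf-\int f\,d\mu\Big\|_\infty=O(\tau^n\|f\|_{\mathcal F}).
\end{equation}

We also need two results from Ergodic Optimization, valid in cases (S) and (C).
\begin{enumerate}
\item[(E1)] If $f\in\Hol$ has nonnegative integral for every invariant probability, then $f$ is cohomologous in $\Hol$ to a nonnegative function (\cite{CLT}; \cite[Lemma 2.1 and Proposition 2.2]{Co}).
\item[(E2)] An open and dense set of $f\in\Hol$ have a unique minimizing probability, and it is supported on a periodic orbit \cite[Theorem A]{Co}. Hence a probability that minimizes a nonempty open set of functions is periodic, as first shown in \cite{YH}.
\end{enumerate}

\subsection{Basics on natural extensions}

We view $f\in\Hol$ as the function $f(x_0)$ on $\hat M$, and put $\varrho(x,y)=\sup_n2^{-|n|}\dist(x_n,y_n)$. Then $(\hat M,\sigma)$ is a mixing Smale space \cite[Chapter 7]{Ru}. Fix $\epsilon>0$ so small that, in both systems,
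\begin{equation}\label{hyp}
\sup_{i\le n\le j}\varrho(\sigma^nx,\sigma^ny)\le4\epsilon\ \Longrightarrow\ \varrho(\sigma^nx,\sigma^ny)=O(\tau^{\min(n-i,j-n)})\ \text{ for } i\le n\le j.
\end{equation}
We say that $x$ \emph{follows} $y$ on $I\subset\ZZ$ if $\varrho(\sigma^nx,\sigma^ny)\le\epsilon$ for all $n\in I$. We use the following standard properties freely. They also hold for $\sigma^{-1}$.
\begin{enumerate}
\item[(H1)] By \eqref{hyp}, following on an interval is transitive after removing $O(1)$ times at each end. Birkhoff sums of $f\in\Hol$ along two segments that follow each other differ by $O(\|f\|)$. Points that stay $4\epsilon$-close at all times are equal.
\item[(H2)] (Shadowing.) If $x$ follows $y$ on a long enough interval $[i,j]$, then some point follows $x$ on $(-\infty,j-O(1)]$ and $y$ on $[i+O(1),\infty)$.
\item[(H3)] (Specification.) Given points and intervals separated by gaps longer than a fixed constant, some point follows each given point on its interval.
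\end{enumerate}
In (H2) and (H3), a periodic sequence of instructions gives a periodic point.

The role of $\chi$ comes from bounded distortion. Let $\epsilon_1>0$ be small, let $x\neq y\in M$, and let $n$ be the first time with $\dist(T^nx,T^ny)>\epsilon_1$. Then
\begin{equation}\label{distort}
\dist(x,y)\asymp e^{-S_n\chi(x)}.
\end{equation}

\begin{lemma}\label{landing}
Let $Z$ be a periodic orbit, and let $x,y\in\hat M$ be nonperiodic with $x_n,y_n\in Z$ for large $n$. If every $y_n$ lies in $Z\cup\{x_m:m\in\ZZ\}$, then $y$ is a shift of $x$.
\end{lemma}

\begin{proof}
For each $k\ge1$, each of $x$ and $y$ has exactly one coordinate that first enters $Z$ after $k$ iterates. These two coordinates must be equal.
\end{proof}

\subsection{The action of symmetries on $\N$}

\begin{proposition}\label{action}
A symmetry $\phi$ induces a unique bounded linear isomorphism $\phi_*:V\to V'$ with $[\phi Z]\phi_*f=[Z]f$ for all $Z$ and $f$. It preserves the pressure, and item (1) of Theorem \ref{main} holds. There are at most countably many symmetries.
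\end{proposition}

\begin{proof}
We construct a bounded map $V'\to V$ that matches the periodic sums. By Liv\v sic's theorem it is unique, and the corresponding map for $\phi^{-1}$ is its inverse.

Suppose $\phi\sigma=\sigma\phi$. By uniform continuity there is $k$ such that, whenever $x_0=y_0$, the point $\phi x$ follows $\phi y$ on $[k,\infty)$. Then $(\phi x)_k=(\phi y)_k$. So $\sigma^k\phi$ is induced by a continuous map $\varphi:M\to M'$ with $\varphi T=T'\varphi$. With $n$ as in \eqref{distort} and $\epsilon_1$ small, we have $\dist(\varphi x,\varphi y)=O(e^{-S_n\chi'(\varphi x)})$. Hence $\varphi$ is H\"older. By Liv\v sic's theorem $\chi'\circ\varphi-\chi$ has bounded Birkhoff sums, so $\varphi$ is in fact Lipschitz. The required map is $f\mapsto f\circ\varphi$.

Suppose $\phi\sigma=\sigma^{-1}\phi$. Then $\phi$ exchanges stable and unstable sets. Local stable sets are totally disconnected, and local unstable sets in case (C) are arcs. So both systems are shifts. By the first case, it is enough to treat the reflection of a two-sided shift onto the transposed shift. Write $f=\sum_kf_k(s_0,\dots,s_{k-1})$, where $f_k$ depends on $k$ symbols and $\|f_k\|_\infty=O(\theta^k\|f\|)$. The required function is $\sum_kf_k(s_{k-1},\dots,s_0)$.

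Periodic probabilities are dense, so $\int\phi_*f\,d(\phi_*\nu)=\int f\,d\nu$ for every invariant $\nu$. Since $\phi$ preserves entropy, $\phi_*$ preserves $P$ and carries equilibrium probabilities to equilibrium probabilities. Hence it preserves $D^2P$ and $D_{KL}$.

Finally, two uniformly close symmetries with the same time direction are equal, by (H1). The space of continuous maps $\hat M\to\hat M'$ is separable, which gives countability.
\end{proof}

\section{The metric determines the pressure}\label{secmetric}

Fix $A\in\N$ and $Y\in\ker\Ru$. Constants in this section may depend on $A$ and $Y$.

\subsection{The derivative of the metric in a Haar decomposition}

By the spectral gap, $\frac1n\log\int e^{S_nf}d\mu$ converges to $P(A+f)$ uniformly for small complex $f$. So for $X\in\ker\Ru$,
$$\Gamma_A(Y,X,X)=\lim_{n\to\infty}\frac1n\int S_nY\,(S_nX)^2\,d\mu .$$
A term of the expanded product has zero integral if its smallest time index occurs only once. Therefore
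\begin{equation}\label{cubic}
\Gamma_A(Y,X,X)=\Lambda(X^2)+2\sum_{n\ge1}\int XY\cdot X\circ T^n\,d\mu,\qquad \Lambda(f)=\sum_{n\ge0}\int f\cdot Y\circ T^n\,d\mu .
\end{equation}
By \eqref{gap}, $\Lambda$ is bounded on $\mathcal F$. If $f\ge0$ vanishes outside $[w]$, separating the first $|w|$ terms gives
\begin{equation}\label{local}
\Lambda(f)=(S_wY+O(1))\int f\,d\mu+O(\|\Ru^{|w|}f\|_{\mathcal F}).
\end{equation}

We use the Haar decomposition of $L^2(\mu)$, as in \cite{KS,LR}. Let $X_k$ be the conditional expectation of $X$ on the cylinders of length $k$, so that $X_0=0$. Put
$$\partial_kX=X_{k+1}-X_k,\qquad q_w(X)=\int_{[w]}(\partial_{|w|}X)^2\,d\mu .$$
Then $\sum_wq_w(X)=|X|^2$, where the sum includes the empty word.

\begin{lemma}\label{diag}
Let $X\in\ker\Ru$ satisfy $|X|=1$ and $\|X\|\le R$, with $R\ge2$. Then
$$\Gamma_A(Y,X,X)=\Lambda(X^2)+O(\sqrt{\log R})=\sum_wq_w(X)S_wY+O(\sqrt{\log R}),$$
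and $\Gamma_A(Y,X,X)=O(\log R)$.
\end{lemma}

\begin{proof}
Choose $n_0=O(\log R)$ with $R\tau^{n_0}\le1$. The functions $X\circ T^n$ are orthonormal. So the terms $n\le n_0$ of the series $\sum_{n\ge1}\int XY\cdot X\circ T^nd\mu$ contribute at most $\|Y\|_\infty\sqrt{n_0}$. Its $n$-th term is $O(R\tau^n)$ by \eqref{gap}, so the other terms contribute $O(1)$. This is the first equality.

Let $\Sigma_k$ be the function equal to $\Lambda(1_{[w]})/\mu[w]$ on each cylinder $[w]$ of length $k$. Then $\Lambda(f)=\int f\Sigma_k\,d\mu$ whenever $f$ is constant on these cylinders. By bounded distortion $\|\Ru^k1_{[w]}\|_{\mathcal F}=O(\mu[w])$. So \eqref{local} gives $\Sigma_k=S_wY+O(1)$ on $[w]$, and hence $\Sigma_{k+1}-\Sigma_k=O(1)$. It follows that
$$\Lambda\big((\partial_kX)^2\big)=\sum_{|w|=k}q_w(X)(S_wY+O(1)),$$
$$\Lambda(X_k\,\partial_kX)=\int X_k\,\partial_kX\,(\Sigma_{k+1}-\Sigma_k)\,d\mu=O(|\partial_kX|).$$
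In the last line we used that $\partial_kX$ is orthogonal to $X_k\Sigma_k$. Now
$$X^2=\sum_k\big((\partial_kX)^2+2X_k\,\partial_kX\big)\quad\text{in }\mathcal F.$$
We have $\sum_k|\partial_kX|^2=1$ and $|\partial_kX|=O(R\tau^k)$. Splitting at $n_0$ gives $\sum_k|\partial_kX|=O(\sqrt{\log R})$ and $\sum_kk|\partial_kX|^2=O(\log R)$. These give the second equality and the last bound.
\end{proof}

\subsection{Proof of Theorem \ref{delta}}

Put $f_\lambda=Y+\lambda(A-2\chi)$. Since $A-2\chi<0$, the function $P(f_\lambda)$ is strictly decreasing and has a unique root $\lambda_0$. We have $P(0)>0>P(A-2\chi)$, so $\lambda_0\in(0,1)$ when $Y$ is small.

\medskip
\textbf{Claim 1:} $\delta_A(Y)\le\lambda_0$.

Fix $\lambda\in(\lambda_0,1)$. Let $E$ have orthonormal basis $X^1,\dots,X^m$, and let $R=R(E)\ge2$. The numbers $q_w=\frac1m\sum_iq_w(X^i)$ form a probability vector. The map $X\mapsto1_{[w]}\partial_{|w|}X$ is an orthogonal projection whose rank is at most the number of symbols. The squared Hilbert-Schmidt norm of its restriction to $E$ is $mq_w$. The squared operator norm of this restriction is at most $1$, and at most $R^2\mu[w](\operatorname{diam}[w])^2$. By \eqref{gibbs},
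$$mq_w\le C\min\{1,R^2e^{S_w(A-2\chi)}\}\le CR^{2\lambda}e^{\lambda S_w(A-2\chi)} .$$
Summing over the words with $q_w>0$ and using Jensen's inequality, we get
$$\log m+\sum_wq_wS_wY-2\lambda\log R\le\sum_wq_w\log\frac{Ce^{S_wf_\lambda}}{q_w}\le\log\Big(C\sum_we^{S_wf_\lambda}\Big).$$
The last series converges because $P(f_\lambda)<0$. Lemma \ref{diag} now gives $\delta_A(Y)\le\lambda$.

\medskip
\textbf{Claim 2:} $\delta_A(Y)\ge\lambda_0$.

Choose a symbol $s$ with two distinct predecessors $s_1,s_2$. In case (S) let $u=1$. In case (C) let $u$ be the distance to the fixed point used for the coding. For a word $v$ of length $n$ beginning with $s$, put
$$X^v=e^{-A}\,(1_{[s_1v]}-1_{[s_2v]})\;u\circ T^{n+1}.$$
These functions lie in $\Hol\cap\ker\Ru$, and for fixed $n$ no two are nonzero at the same point. Bounded distortion gives
$$|X^v|^2\asymp e^{S_vA},\qquad\|X^v\|=O(e^{S_v\chi}),\qquad\|\Ru^{n+1}((X^v)^2)\|_{\mathcal F}=O(e^{S_vA}).$$
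By Lemma \ref{diag} and \eqref{local}, $\Gamma_A(Y,X^v,X^v)/|X^v|^2=S_vY+O(\sqrt n)$.

Let $\nu$ be the equilibrium probability of $f_{\lambda_0}$, and let $I=\int(2\chi-A)\,d\nu>0$. Its entropy satisfies $h(\nu)+\int Y\,d\nu=\lambda_0I$. By the theorems of Birkhoff and Shannon-McMillan-Breiman, there is a set of $e^{nh(\nu)+o(n)}$ words $v$ as above on which, uniformly,
$$S_vY=n\int Y\,d\nu+o(n),\qquad S_v(2\chi-A)=nI+o(n).$$
Let $E_n$ be the span of the corresponding $X^v$. A unit vector $\sum c_vX^v$ has $|c_v|\le1/|X^v|$, and its H\"older norm is $O(\max_v|c_v|\,\|X^v\|)$. Hence
$$2\log R(E_n)\le nI+o(n),\qquad\log\dim E_n+\Gamma_A(Y;E_n)=n\lambda_0I+o(n).$$
Passing to $E_n\cap Y^\perp$ removes at most one dimension, and changes the trace of $\Gamma_A(Y,\cdot,\cdot)$ by $O(n)$, by Lemma \ref{diag}. As $h(\nu)>0$, the dimensions tend to infinity and both estimates persist. Finally $R(E_n\cap Y^\perp)\to\infty$, because balls of $\Hol$ are precompact in $L^2(\mu)$. This proves the Claim and the theorem. \qed

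\subsection{The derivative of a conformal map}

\begin{proposition}\label{extend}
Let $F$ be as in Theorem \ref{main} and let $A\in\mathcal U$. There is a bounded linear isomorphism $\Phi:V\to V'$ with $\Phi(\N)=\N'$, $\Phi A=F(A)$ and $\Phi|_{T_A\N}=DF_A$.
\end{proposition}

\begin{proof}
We first work in the charts $Q$ and $Q'$. The function $\omega$ is $C^1$, as one sees by evaluating $F^*g'=e^\omega g$ on a fixed vector. Put $A'=F(A)$ and, at the point $A$,
$$U=DF,\qquad K=U^{-1}D^2F,\qquad\eta=D\omega,\qquad\Theta=\Gamma_A-e^{-\omega}U^*\Gamma'_{A'} .$$
Both $K$ and $\Theta$ are symmetric. Differentiating $F^*g'=e^\omega g$ in the direction $Y$ gives
$$g(K(Y,X),W)+g(X,K(Y,W))=\Theta(Y,X,W)+\eta(Y)g(X,W).$$
Add the same identity for the direction $X$, and subtract the one for $W$:
$$2g(K(Y,X),W)=\Theta(Y,X,W)+\eta(Y)g(X,W)+\eta(X)g(Y,W)-\eta(W)g(Y,X).$$
Fix $Y$, and define a bounded operator on $Q$ by $BX=2K(Y,X)-\eta(Y)X-2\eta(X)Y$. Then
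$$g(BX,W)=\Theta(Y,X,W)-\eta(X)g(Y,W)-\eta(W)g(Y,X),$$
so $B$ is symmetric for $g$.

By an argument of Krein and Lax \cite{Lax}, $B$ is also bounded for $g$. Indeed, for $|X|=1$, repeated use of the Cauchy-Schwarz inequality gives
$$|BX|^{2^k}\le|B^{2^k}X|\le C\|B\|^{2^k}\|X\|,$$
and so $|BX|\le\|B\|$. Therefore $|\Theta(Y,X,X)|\le\|B\|$ for all unit vectors $X\perp Y$.

The map $e^{-\omega/2}U$ sends orthonormal bases to orthonormal bases. So for $E\perp Y$,
$$\Gamma'_{A'}(UY;UE)=\Gamma_A(Y;E)+O(1),\qquad\log R(UE)=\log R(E)+O(1).$$
Thus $\delta'_{A'}(UY)=\delta_A(Y)$ for every $Y$.

Now view $U$ as a map $T_A\N\to T_{A'}\N'$. We have $V=T_A\N\oplus\R(A-2\chi)$, and we define
$$\Phi\big(Y+\lambda(A-2\chi)\big)=UY+\lambda(A'-2\chi').$$
By Theorem \ref{delta}, $P'\circ\Phi$ vanishes on the nonempty open subset of $\N$ where $\|Y\|$ is small. By analyticity it vanishes on $\N$. The same holds for $\Phi^{-1}$, so $\Phi(\N)=\N'$. The tangent space to $\N'$ at $\Phi A$ is then $\Phi(T_A\N)=T_{A'}\N'$. So the probabilities $\mu_{\Phi A}$ and $\mu_{A'}$ have the same kernel, and $\Phi A=A'$.
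\end{proof}

\section{On periodic orbits and the pressure at low temperature}\label{secper}

In this section and the next, $\Phi$ is as in Theorem \ref{linear}.

The \emph{overlap} $\ell(Z_1,Z_2)$ of two distinct periodic orbits is the maximum of $\sum_{n\in I}\chi(\sigma^nx)$, over $x\in Z_1$, $y\in Z_2$ and the (possibly empty) intervals $I$ on which $x$ follows $y$. By \eqref{distort},
\begin{equation}\label{overlap}
\ell(Z_1,Z_2)=-\log\dist(Z_1,Z_2)+O(1),
\end{equation}
where $\dist(Z_1,Z_2)$ is the least distance in $M$ between points of the two orbits. The goal of the section is:

\begin{proposition}\label{per}
There is a bijection $Z\mapsto Z'$ between the periodic orbits of the two systems such that
\begin{enumerate}
\item $[Z']\Phi f=[Z]f$ for all $f\in V$;
\item $\ell(Z_1',Z_2')=\ell(Z_1,Z_2)+O(1)$, uniformly over $Z_1\ne Z_2$;
\item $[Z']\chi'=[Z]\chi$ and $|Z'|=|Z|$.
\end{enumerate}
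\end{proposition}

\subsection{The pressure near a periodic orbit}

Convexity will give item (1) up to a scalar depending on $Z$. To find the scalar we need the prefactor in the low temperature asymptotics of the pressure; see \cite{BLL} for such asymptotics.

\begin{lemma}\label{cold}
Let $f\in\Hol$ vanish on a periodic orbit $Z$ and be positive elsewhere, and let $r\in\Hol$ be positive. Define $\pi(\beta)$ by $P(-\beta f-\pi(\beta)r)=0$. There are $\gamma>0$ and an integer $k\ge1$ such that
$$\pi(\beta)\sim\frac{k}{[Z]r}\,e^{-\beta\gamma}\qquad(\beta\to\infty).$$
For some such $f$ with $f\ge\dist(\cdot,Z)$ we have $k=1$.
\end{lemma}

\begin{proof}
In case (C), pass to the shift defined by a Markov partition whose boundary misses $Z$. This preserves the pressure, and points whose orbit enters $Z$ have a unique code. After recoding, $Z$ is a simple cycle of length $p$ in the transition graph. Call a transition a \emph{defect} if it is not an edge of this cycle. Let $\mathcal H$ be the set of bi-infinite paths, modulo the shift, with a finite nonzero number of defects. For $\zeta\in\mathcal H$, let $c(\zeta)$ be the sum of $f$ along all of $\zeta$. Let $r(\zeta)$ be the sum of $r$ from the first defect to the last.

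Each defect contributes at least some $c_0>0$ to $c(\zeta)$. Suppose two consecutive defects are separated by a gap of $j\ge1$ edges of the cycle. Cutting there and continuing along the cycle gives $\zeta_1,\zeta_2\in\mathcal H$ with
\begin{equation}\label{cut}
c(\zeta)=c(\zeta_1)+c(\zeta_2)+O(\tau^j).
\end{equation}
Let $\gamma=\inf c\ge c_0$. Paths with $c\le3\gamma/2$ have boundedly many defects and, by \eqref{cut}, bounded gaps. So there are finitely many of them. Thus $\gamma$ is attained by $k\ge1$ paths, and all the others have $c\ge\gamma_1$ for some $\gamma_1>\gamma$.

By mixing, each word extends by boundedly many symbols to the part of some $\zeta\in\mathcal H$ between its extreme defects. Hence $\pi(\beta)$ is the abscissa of convergence in $s$ of
\begin{equation}\label{series}
\sum_{\zeta\in\mathcal H}e^{-\beta c(\zeta)-s\,r(\zeta)} .
\end{equation}
Fix $t>0$, put $s=te^{-\beta\gamma}$, and let $\beta\to\infty$. Call $\zeta$ a \emph{cluster} if all its gaps are shorter than $\beta$. There are at most $(C\beta)^i$ clusters with $i$ defects, and
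$$\sum_{i\ge1}(C\beta)^ie^{-\beta\max(\gamma_1,c_0i)}=o(e^{-\beta\gamma}).$$
So the clusters contribute $(k+o(1))e^{-\beta\gamma}$ to \eqref{series}.

Every $\zeta$ is, in a unique way, a sequence of $n\ge1$ clusters separated by gaps $j\ge\beta$. The only constraint on a gap is its residue modulo $p$, which is fixed by the adjacent clusters. By \eqref{cut}, the weight of $\zeta$ is the product of the weights of its clusters and of one factor
$$\exp\big(-sj[Z]r/p+O(s+\beta\tau^\beta)\big)$$
for each gap. The sum of this factor over the allowed $j$ is $(1+o(1))/(s[Z]r)$. Therefore the paths with $n$ clusters contribute
$$s[Z]r\,\Big(\frac{k+o(1)}{t\,[Z]r}\Big)^n,$$
with $o(1)$ uniform in $n$. For large $\beta$, the series \eqref{series} converges if $t>k/[Z]r$ and diverges if $t<k/[Z]r$. This gives the asymptotics.

For the last assertion, take a minimizing path $\zeta$ for $\dist(\cdot,Z)$. Let $G\subset M$ be the compact set formed by $Z$ and the points of $\zeta$. By Lemma \ref{landing} every other element of $\mathcal H$ leaves $G$. So $\zeta$ is the only minimizing path for $f=\dist(\cdot,Z)+\dist(\cdot,G)$.
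\end{proof}

\subsection{Proof of Proposition \ref{per}}

\emph{Item (1).} The components of $V\setminus\N$ are $\{P<0\}$ and $\{P>0\}$, and the second contains $0$. So $\Phi$ maps $\{P\le0\}$ onto $\{P'\le0\}$. Let $V_+$ be the cone of classes with nonnegative integral for all invariant probabilities. For $A\in\N$, the variational principle shows that $f\in V_+$ if and only if $P(A-tf)\le0$ for all $t\ge0$. Hence $\Phi V_+=V_+'$. By duality, $\Phi^*$ is a bijection between the cones of finite invariant measures.

For a nonzero invariant measure $\nu$, let $\mathcal C(\nu)$ be the interior of $V_+\cap\ker\nu$ in $\ker\nu$. If $\mathcal C(\nu)\ne\emptyset$, then $\nu$ is periodic by (E2). Conversely, let $Z$ be a periodic orbit. Each class in $\ker[Z]$ has a representative that vanishes on $Z$ and has comparable norm. So $\mathcal C([Z])$ contains every $f\ge\dist(\cdot,Z)$ that vanishes on $Z$. We obtain a bijection $Z\mapsto Z'$ and numbers $\kappa_Z>0$ with $[Z']\circ\Phi=\kappa_Z[Z]$.

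Take $f$ as in the last assertion of Lemma \ref{cold}. Then $\Phi f\in\mathcal C([Z'])$, so $\Phi f-t\dist(\cdot,Z')\in V_+'$ for small $t>0$. By (E1), $\Phi f$ has a representative that vanishes on $Z'$ and is positive elsewhere. Likewise $\Phi1$ is interior to $V_+'$ and has a positive representative. The equations $P(-\beta f-\pi)=0$ and $P'(-\beta\Phi f-\pi\Phi1)=0$ have the same root. So Lemma \ref{cold} gives
$$\frac{e^{-\beta\gamma}}{|Z|}\sim\frac{k'e^{-\beta\gamma'}}{\kappa_Z|Z|}.$$
Thus $\kappa_Z=k'$ is an integer. By symmetry so is $1/\kappa_Z$, and $\kappa_Z=1$.

\medskip
\emph{Item (2).} Let $t=\dist(Z_1,Z_2)$. By item (1) and \eqref{overlap}, it suffices to show that
$$t\asymp\inf\big\{\|n[Z]-[Z_1]-[Z_2]\|_{V^*}:\ n\ge1\text{ an integer},\ Z\text{ a periodic orbit}\big\}.$$
If $t$ is small, going once around $Z_1$ and once around $Z_2$ gives a periodic pseudo-orbit with two jumps of size $t$. It is shadowed by a periodic orbit, with errors that decrease geometrically before each jump. So the infimum is $O(t)$. If $t$ is not small, (H3) gives the same bound.

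For the lower bound put $t_1=t/(2+2\operatorname{Lip}T)$. If some point of $Z$ is at distance at least $t_1$ from $Z_1\cup Z_2$, test with $\dist(\cdot,Z_1\cup Z_2)$. Otherwise $Z$ lies in the $t_1$-neighborhood of just one of the two orbits, since $T$ cannot jump from one neighborhood to the other. If that orbit is $Z_1$, test with $\max(0,t_1-\dist(\cdot,Z_2))$. In each case the norm is at least $t_1/2$.

\medskip
\emph{Item (3).} Fix $Z$, and allow constants to depend on it. For any periodic orbit $Z_1\ne Z$,
$$\ell(Z_1,Z)\le[Z_1]\chi+O(1).$$
Indeed, suppose $x\in Z_1$ follows $y\in Z$ for $|Z_1|+C$ steps, with $C$ large. Then $y$ follows $\sigma^{|Z_1|}y$ for $|Z|$ steps, so these two points are equal, and then $x=y$.

By (H3) there are periodic orbits $Z_n\ne Z$ that follow $Z$ for $n$ turns and then make an excursion of bounded length. By items (1) and (2),
$$n[Z]\chi\le\ell(Z_n,Z)+O(1)=\ell(Z_n',Z')+O(1)\le[Z_n']\chi'+O(1)\le n[Z']\chi'+O(1).$$
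By symmetry, $[Z]\chi=[Z']\chi'$.

Next, $|Z'|/|Z|$ does not depend on $Z$. For two shifts this follows from the last equality. Otherwise we may assume that $M$ is the circle. The periodic sums $[Z]r=|Z'|$ of $r=\Phi^{-1}1$ are integers. By Liv\v sic's theorem for circle-valued cocycles, $e^{2\pi ir}=u\circ T/u$ for a continuous circle-valued $u$. Comparing degrees gives $(\deg T-1)\deg u=0$, so $u=e^{2\pi iv}$ with $v$ continuous. Then $r-v\circ T+v$ is continuous and integer valued, hence constant, as required.

In a mixing system the periods have greatest common divisor $1$. So the constant $|Z'|/|Z|$ and its inverse are both integers, and the constant is $1$. \qed

\section{The construction of the symmetry}\label{secsym}

We now turn the bijection of periodic orbits into a map of points. Fix a periodic orbit $\Omega$ of period $p$, and points $o\in\Omega$, $o'\in\Omega'$ in the natural extensions. By Proposition \ref{per}, $\bar\chi=[\Omega]\chi/p$ is the same in both systems.

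Let $H$ be the set of points that follow $o$ outside a finite interval. It is dense by (H3). By compactness and (H1), only finitely many points follow $o$ outside a given finite interval. For $x\neq y$ in $H$, let $a(x,y)$ and $b(x,y)$ be the first and last times at which $x$ does not follow $y$. Put
$$\len(x,y)=\sum_{n=a(x,y)}^{b(x,y)}\chi(\sigma^nx),\qquad\Delta_f(x,y)=\sum_{n\in\ZZ}\big(f(\sigma^nx)-f(\sigma^ny)\big).$$
The second sum converges for any two points that follow each other outside a finite interval.

\subsection{A bijection between homoclinic points}

A periodic orbit has no preferred origin. We supply one by placing points of $H$ inside long periodic orbits that cannot be matched with their own translates.

Let $N$ run over the large multiples of $p$, and let $L=10N$. A \emph{frame} for $o$ is a sequence of points $z_N=\sigma^Lz_N$ such that the maximal interval around $0$ on which $z_N$ follows $o$ is $[-4N+O(1),4N+O(1)]$. Frames exist by (H3). For $x\in H$ and large $N$, let $z_N(x)$ be the unique point fixed by $\sigma^L$ that follows $x$ on $[-3N,3N]$ and $z_N$ on $[N,9N]$. It stays $O(\tau^N)$-close to $x$ on $[-2N,2N]$ and to $z_N$ on $[2N,8N]$. Let $Z_N(x)$ be its orbit. Note that $z_N(o)=z_N$.

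\begin{lemma}\label{frame}
Let $x,y\in H$ and $C>0$. For large $N$, if $z_N(x)$ follows $\sigma^sz_N(y)$ on an interval of length $L-C$, then $s\equiv0\pmod L$.
\end{lemma}

\begin{proof}
Suppose this fails for shifts $s_N$ along a subsequence. Divide times by $N$ and work in $\R/10\ZZ$. We may assume that $s_N/N\to s$ and that the omitted interval converges to a point $t_0$.

Call $t$ \emph{regular} for $x$ if, for some $\eta>0$ and all large $N$ in the subsequence, $z_N(x)$ follows a point of $\Omega$ on $[(t-\eta)N,(t+\eta)N]$. The set $J_x$ of the other points satisfies
$$\{4,6\}\subset J_x\subset\{0\}\cup[4,6].$$
The sets $J_x$ and $J_y-s$ can differ only at $t_0$. If $s\neq0$, however, they differ in at least two points:
\begin{itemize}
\item If the arcs $[4,6]$ and $[4,6]-s$ meet, each has an endpoint outside the other. The first endpoint is not $-s$ and the second is not $0$.
\item If the arcs are disjoint, the first has an endpoint other than $-s$ and the second has an endpoint other than $0$.
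\end{itemize}
So we may take $s_N=o(N)$ and $s_N\neq0$.

Assume $t_0\ne4$; the case $t_0\neq6$ is symmetric. Then $z_N$ follows $\sigma^{s_N}z_N$ on $[(4-\eta)N,(4+\eta)N]$ for some $\eta>0$. Looking at the left half, we get $\sigma^{s_N}o=o$. Let $e_N$ be the first positive time at which $z_N$ does not follow $o$. The point $\sigma^{s_N}z_N$ stops following $o$ at time $e_N-s_N$, so (H1) gives $s_N=O(1)$.

Along a further subsequence, $s_N$ and $o_1=\sigma^{e_N}o$ are constant and $\sigma^{e_N}z_N\to u$. The point $u$ follows $\sigma^{s_N}u$ at all times, so it is periodic. It follows $o_1$ at negative times, so $u=o_1$. But $\varrho(u,o_1)\ge\epsilon$, a contradiction.
\end{proof}

Hence $|Z_N(x)|=L$ for large $N$. For $x\ne y$ and large $N$, the orbits $Z_N(x)$ and $Z_N(y)$ are distinct, and
\begin{equation}\label{window}
\ell(Z_N(x),Z_N(y))=[Z_N(x)]\chi-\len(x,y)+O(1),
\end{equation}
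with a constant independent of $x$ and $y$. Indeed, write $a=a(x,y)$ and $b=b(x,y)$. The points $z_N(x)$ and $z_N(y)$ follow each other on $[b+O(1),a+L-O(1)]$, but not at the times $a$ and $b$. By Lemma \ref{frame}, no other relative shift does better.

\begin{lemma}\label{bij}
There is a bijection $\phi:H\to H'$ with $\phi o=o'$ such that, for all $x\ne y$ in $H$ and all $f\in\Hol$,
\begin{equation}\label{len}
\len(\phi x,\phi y)=\len(x,y)+O(1),
\end{equation}
\begin{equation}\label{Del}
\Delta_{\Phi f}(\phi x,\phi y)=\Delta_f(x,y).
\end{equation}
The constant in \eqref{len} is independent of $x$ and $y$.
\end{lemma}

\begin{proof}
We have $\ell(Z_N(o),\Omega)=8N\bar\chi+O(1)$. By Proposition \ref{per}, the orbits $Z_N(o)'$ contain a frame $z_N'$ for $o'$. Define $z_N'(\cdot)$ and $Z_N'(\cdot)$ from this frame.

Fix $x\in H\setminus\{o\}$. In this paragraph constants may depend on $x$. By \eqref{window} for the pair $(o,x)$ and Proposition \ref{per}, some $y_N\in Z_N(x)'$ follows $z_N'$ outside an interval of bounded length, modulo $L$. Moreover
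$$\ell(Z_N(x)',\Omega')=\ell(Z_N(x),\Omega)+O(1)=4N\bar\chi+O(1).$$
So the omitted interval is at bounded distance from $0$, since otherwise $y_N$ would follow $o'$ for too long. By (H2), $y_N=z_N'(x_N')$ for some $x_N'$ that follows $o'$ outside a bounded interval. There are finitely many such points.

Since $H$ is countable, there are a subsequence and a map $\phi:H\to H'$ such that, for each $x$, we eventually have $Z_N(x)'=Z_N'(\phi x)$. Distinct points give distinct orbits, so $\phi$ is injective. The same argument with the two frames exchanged shows that it is onto.

Now \eqref{len} follows from \eqref{window} and Proposition \ref{per}. Equation \eqref{Del} follows from item (1) of that proposition, because $[Z_N(x)]f-[Z_N(y)]f\to\Delta_f(x,y)$.
\end{proof}

\subsection{Continuity}

Call a map \emph{local} if there is $C$ such that, whenever two points follow each other on $[i,j]$, their images follow each other on $[i+C,j-C]$. Local maps are uniformly continuous. Fix $\xi\in H\setminus\{o\}$, and put $\xi_j=\sigma^{-j}\xi$ for $j\in p\ZZ$. This point leaves $o$ only near time $j$.

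\begin{lemma}\label{cont}
After replacing $\sigma$ by $\sigma^{-1}$ on $\hat M'$ if necessary, $\phi$ extends to a homeomorphism $\hat M\to\hat M'$ such that $\phi$ and $\phi^{-1}$ are local. Moreover, for $x\in H\setminus\{o\}$,
\begin{equation}\label{ends}
a(\phi x,o')=a(x,o)+O(1),\qquad b(\phi x,o')=b(x,o)+O(1).
\end{equation}
\end{lemma}

\begin{proof}
All constants in this proof are uniform. By \eqref{len}, $\phi\xi_j$ follows $o'$ outside an interval of bounded length, located at some time $t_j$. For $i\ne j$,
$$\len(\xi_i,\xi_j)=\bar\chi|i-j|+O(1),\qquad\len(\phi\xi_i,\phi\xi_j)=\bar\chi|t_i-t_j|+O(1).$$
So $|t_i-t_j|=|i-j|+O(1)$. This forces $t_j=j+O(1)$ for all $j$, or $t_j=-j+O(1)$ for all $j$. In the second case we reverse time on $\hat M'$, which affects neither \eqref{len} nor \eqref{Del}.

Given $x\ne o$, take $j$ very negative. Then
$$\len(\xi_j,x)=\bar\chi\,(b(x,o)-j)+O(1),\qquad\len(\phi\xi_j,\phi x)=\bar\chi\,(b(\phi x,o')-j)+O(1).$$
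This gives the second half of \eqref{ends}. Taking $j$ very positive gives the first.

\medskip
\textbf{Claim:} If $x,y\in H$ follow each other on $[k,\infty)$, then $\phi x$ and $\phi y$ follow each other on $[k+O(1),\infty)$.

By (H3), choose $u\in H$ that follows $o$ up to time $k-O(1)$, and follows both $x$ and $y$ from time $k+O(1)$ on. For $j$ very negative, let $v\in H$ follow $\xi_j$ up to time $k-O(1)$ and follow $u$ from time $j+O(1)$ on.

By \eqref{ends}, $\phi u$ follows $o'$ up to time $k-O(1)$, and $a(\phi v,o')=j+O(1)$. Since $\len(u,v)=O(1)$, the point $\phi v$ follows $\phi u$ outside an interval of bounded length, which must lie at $j+O(1)$. Hence $\phi v$ follows $o'$ on $[j+O(1),k-O(1)]$.

For $j$ very negative we also have $a(\phi v,\phi x)=j+O(1)$. Let $b=b(\phi v,\phi x)$. If $b\ge k$, then
$$\bar\chi(k-j)+(b-k)\min\chi'-O(1)\le\len(\phi v,\phi x)=\len(v,x)+O(1)\le\bar\chi(k-j)+O(1).$$
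So $b\le k+O(1)$. The same holds with $y$ in place of $x$, and (H1) gives the Claim.

\medskip
The analogous statement for $(-\infty,k]$ is proved in the same way. If $x,y\in H$ follow each other on a long interval, apply the two statements to the point given by (H2). This shows that $\phi$ is local on $H$. The same argument applies to $\phi^{-1}$, so both maps extend by continuity. The extensions are local by \eqref{hyp}.
\end{proof}

Equation \eqref{Del} now holds for all $x,y\in\hat M$ that follow each other outside a finite interval. Indeed, by (H2) and (H3), such a pair is a limit of pairs in $H$ that follow each other outside one fixed interval. Locality and \eqref{hyp} give dominated convergence.

\subsection{Commutation with the shift}

The next lemma is a variant of a result of Boyle and Krieger \cite{BK}, that an automorphism of a mixing shift of finite type fixing all periodic orbits is a power of the shift. For $x\in H\setminus\{o\}$ and large $j\in p\ZZ$, let $v_j(x)\in H$ be a point that follows $x$ on $(-\infty,2j/3]$ and $\xi_j$ on $[j/3,\infty)$.

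\begin{lemma}\label{power}
Let $\psi:\hat M\to\hat M$ be local, with $\psi o\in\Omega$. Suppose that $\Delta_f(\psi x,\psi o)=\Delta_f(x,o)$ for all $x\in H$ and $f\in\Hol$. Then $\psi$ is a power of $\sigma$.
\end{lemma}

\begin{proof}
We may assume $\psi o=o$, so that $\psi H\subset H$. Let $x\in H\setminus\{o\}$. Take for $f$ first the distance to $\Omega$, and then the distance to $\Omega\cup\{x_n:n\in\ZZ\}$. Lemma \ref{landing} shows that $\psi x=\sigma^{k(x)}x$, where necessarily $k(x)\in p\ZZ$.

Put $v_j=v_j(x)$ and let $j\to\infty$. By locality $a(\psi v_j,o)$ is bounded. It equals $a(v_j,o)-k(v_j)$, so $k(v_j)$ is bounded. Since $v_j\to x$ and $x$ is not periodic, $k(v_j)=k(x)$ for large $j$. By locality again,
$$\lim_{j\to\infty}\sigma^j\psi\xi_j=\lim_{j\to\infty}\sigma^j\psi v_j=\sigma^{k(x)}\xi .$$
The left side does not involve $x$. So $k$ is constant, and the lemma follows from the density of $H$.
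\end{proof}

\begin{proof}[Proof of Theorem \ref{linear}]
Keep the time direction on $\hat M'$ chosen in Lemma \ref{cont}. The map $\psi_q=\phi^{-1}\sigma^{-q}\phi\sigma^q$ is local and preserves every $\Delta_f$. If $\psi_qo\in\Omega$, Lemma \ref{power} gives $\phi\sigma^{q-k}=\sigma^q\phi$ for some $k$. Iterating this relation $np$ times and applying \eqref{ends}, we get $k=0$. Since $\psi_po=o$, the map $\phi$ commutes with $\sigma^p$.

Let $x$ lie on a periodic orbit $Z$. Then $\phi x$ lies on a periodic orbit $\tilde Z$. Choose $x^n\in H$ that follows $x$ on $[0,n]$ and follows $o$ outside $[-O(1),n+O(1)]$. Apply \eqref{Del} to $(x^n,o)$, divide by $n$ and let $n\to\infty$. Since $[\Omega']\Phi f=[\Omega]f$, we obtain
$$\frac{[\tilde Z]\Phi f}{|\tilde Z|}=\frac{[Z]f}{|Z|}\qquad\text{for all }f.$$
Thus $\tilde Z=Z'$, and $\phi Z=Z'$ because $|Z|=|Z'|$. In particular $\psi_1o\in\Omega$, so $\phi$ commutes with $\sigma$. Restoring the original time direction, we see from Proposition \ref{per} that $\phi$ is a symmetry and that $\Phi=\phi_*$.
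\end{proof}

\section{The isometries of $\N$}

\begin{proof}[Proof of Theorem \ref{main}]
Item (1) is in Proposition \ref{action}. For item (2), Proposition \ref{extend} and Theorem \ref{linear} give, for each $A\in\mathcal U$, a symmetry whose action has the same value and derivative at $A$ as $F$. This action fixes the constant $1$, so it is linear in the charts $Q$ and $Q'$. In these charts, therefore, $F(A)=DF_A(A)$, and the continuous map $A\mapsto DF_A$ takes countably many values. As $\mathcal U$ is connected, $DF$ is constant. Hence $F=\phi_*|_{\mathcal U}$ for one symmetry $\phi$.

Powers of $\sigma$ act trivially. Conversely, let $\phi$ be a symmetry of one system that acts trivially on $\mathcal U$. Then $\phi_*$ is the identity on $Q$ and preserves $P$, so it is the identity on $V$. Thus $\phi$ fixes every periodic orbit, and we may assume $\phi o=o$. Approximating $x\in H$ by periodic points gives $\Delta_f(\phi x,o)=\Delta_f(x,o)$. If $\phi$ commutes with $\sigma$, it is local, and Lemma \ref{power} shows that it is a power of $\sigma$.

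Suppose that $\phi$ reverses time. As in Lemma \ref{power}, it maps each point of $H$ to a shift of itself. Take $x\in H\setminus\{o\}$ outside the orbit of $\xi$, and write $\phi\sigma^jv_j(x)=\sigma^{k_j}v_j(x)$. The left side converges to $\phi\xi$. The first time at which it does not follow $o$ is bounded, so $k_j$ is bounded. Hence $\phi\xi$ is a shift of $x$, a contradiction.
\end{proof}

\begin{remark}
Proposition \ref{extend} uses the equation $F^*g'=e^\omega g$ only to first order at $A$. So the first order jet of the metric at one point of the Banach manifold $\N$ already determines the system and the probability $\mu_A$, up to a symmetry.
\end{remark}

\begin{proof}[Proof of Corollary \ref{corS}]
Only the assertion on subgroups remains. By \cite{BLR}, the automorphism group of a nontrivial mixing shift of finite type contains every finite group and a free group of rank two. These subgroups meet the central infinite cyclic group $\langle\sigma\rangle$ trivially.
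\end{proof}

\begin{proof}[Proof of Corollary \ref{corC}]
Let $T(x)=dx$. By the proof of Proposition \ref{action}, a symmetry is induced, up to a power of $\sigma$, by a continuous map $\varphi$ commuting with $T$. Lift it as $mx+u(x)$, with $m\in\ZZ$ and $u$ periodic. Then $u(dx)-d\cdot u(x)$ is an integer constant. Comparing oscillations, $u$ is a constant in $\frac1{d-1}\ZZ$. Such a map induces a homeomorphism of the solenoid exactly when $m$ is a unit of $\ZZ[1/d]$. The shift corresponds to $m=d$, $u=0$. This gives the group.

Now let $T$ have prime degree $d$, and suppose there is a symmetry to a second system. Then $\hat M'$ is connected and has entropy $\log d$, so $T'$ is a circle map of degree $d$. Both maps are topologically conjugate to $x\mapsto dx$, and the units of $\ZZ[1/d]$ are $\pm d^k$. So, up to a power of $\sigma$, the symmetry is induced by a homeomorphism $\varphi$ of the circle.

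By the proof of Proposition \ref{action}, $\varphi$ is bi-Lipschitz for the two distances. Their Hausdorff dimensions $1/\alpha$ and $1/\alpha'$ are therefore equal, and $\varphi$ is bi-Lipschitz in the usual sense. As in \cite{SS}, $\varphi$ matches the absolutely continuous invariant probabilities. Their densities are positive and $\alpha$-H\"older, so $\varphi$ is a $C^{1+\alpha}$ diffeomorphism. Conversely, a smooth conjugacy induces a symmetry when $\alpha=\alpha'$.
\end{proof}

\section{Appendix - On the role of the H\"older exponent}

Let $M=\{0,1,2\}^{\mathbb N}$, and let $V_\infty$ be the union of the spaces $V$ over all $\theta\in(0,1)$.

\begin{proposition}
There are uncountably many linear involutions of $V_\infty$ that preserve the pressure, and hence the variance metric. All but countably many are not induced by a flip conjugacy.
\end{proposition}

\begin{proof}
Let $J$ be a set of positive integers. Let $\phi_J$ act on bi-infinite sequences by exchanging all occurrences of the words
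$$2\,0^n\,1\,0^{n+1}\,2\qquad\text{and}\qquad2\,0^{n+1}\,1\,0^n\,2,\qquad n\in J.$$
Occurrences can overlap only in the symbol $2$. So $\phi_J$ is a Borel involution commuting with $\sigma$, and it preserves the entropy of invariant probabilities.

Let $f$ depend on $k$ consecutive symbols. An exchange with $n\ge k$ does not change the number of occurrences of any word of length $k$. So for every invariant $\nu$,
$$\int f\circ\phi_J\,d\nu=\int f\circ\phi_{J\cap[1,k)}\,d\nu .$$
The integrand on the right depends on at most $5k+2$ consecutive symbols, and has the same supremum norm as $f$.

Write a H\"older function as $\sum_kf_k$, where $f_k$ depends on $k$ symbols and $\|f_k\|_\infty=O(\theta^k)$. Apply the above to each term and shift the result to make it one-sided. We obtain a H\"older function, for the parameter $\theta^{1/5}$, with the same integrals as $(\sum_k f_k)\circ\phi_J$. This defines a linear involution of $V_\infty$, which preserves $P$ by the variational principle.

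The periodic orbit of $(2\,0^n1\,0^{n+1})^\infty$ is moved exactly when $n\in J$, so these involutions are distinct. There are only countably many flip conjugacies.
\end{proof}

\end{document}
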